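# PLAYER DRIFT BEYOND QUASI-STRONG MONOTONICITY: EXPONENTIAL COMMUNICATION FOR APPROXIMATE EQUILIBRIA OF STABLE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multiplayer federated learning (MpFL), PEARL-Prox removes player drift from quasi-strongly monotone games, and its authors ask what is possible without that assumption. Quasi-strong monotonicity with modulus $\mu$ says that the continuous-time gradient dynamics approach the equilibrium at the rate $e^{-\mu t}$. It also implies a global error bound. We keep the rate and the error bound, and allow a prefactor $C>1$ in the rate. Let the joint gradient be $L$-Lipschitz and $\kappa=L/\mu$. When $\kappa$ and $\kappa\log C$ exceed a universal constant, we prove that every randomized protocol needs $C^{\Omega(\kappa)}$ bits in the worst case, even to reduce the Nash gap by a sufficiently large universal factor. The bound permits arbitrary messages and unlimited local computation. The hard games have dimension $\mathcal O((\kappa\log C)^3)$ and two players, each with an objective that is a strongly convex quadratic in their own action. PEARL-Prox uses $C^{\mathcal O(\kappa)}$ bits up to polynomial factors. Hence constant accuracy is attainable with polynomial communication exactly when $C=1+\mathcal O(\kappa^{-1}\log\kappa)$.

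## 1 INTRODUCTION

Multiplayer federated learning (Yoon et al., 2025) treats clients as players who seek a Nash equilibrium through a server. Between synchronizations, each player responds to outdated actions of the others. Large responses can then carry the joint action away from the equilibrium, a failure known as *player drift*.

The PEARL-Prox paper (Anonymous) controls drift by charging each player a quadratic penalty for moving. With exact local solves, a large enough penalty gives linear convergence under quasi-strong monotonicity and star-cocoercivity. The first direction for future work in that paper is to remove quasi-strong monotonicity.

Some assumption is needed, since approximate equilibria of general games require exponential communication (Babichenko & Rubinstein, 2017). A natural candidate is that drift should be the only obstacle: if the players always saw each other's current actions, their gradient dynamics would converge quickly from every starting point. One might expect regularization, or another use of local computation, to turn this convergence into a cheap protocol.

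We show that no protocol can do so. This remains true when the equilibrium is well conditioned and no trajectory ever gets more than one percent farther from it than it started.

### 1.1 MAIN CONTRIBUTIONS

We study $L$-Lipschitz games, convex in each player's own action, that satisfy $\|F(\boldsymbol x)\|\ge\mu\|\boldsymbol x-\boldsymbol x^\star\|$ and whose gradient dynamics converge at the rate $Ce^{-\mu t}$.

⋄ **A lower bound for all protocols.** For large enough $\kappa$ and $\kappa\log C$, two players who know their own objectives completely must exchange $C^{\Omega(\kappa)}$ bits (Theorem 4.3). There is no oracle or linear-span restriction.

⋄ **Hardness of approximate equilibria.** The same bound applies to reducing the Nash gap or the gradient norm by a sufficiently large constant factor. Accepting a point where neither player has much to gain therefore does not help.

⋄ **The limit of PEARL-Prox.** With a larger penalty, PEARL-Prox converges on the whole class and matches the lower bound up to the constant in the exponent and polynomial factors (Theorem 4.4). It has polynomial communication cost for the same range of $C$ as the best protocol (Corollary 4.5).

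## 2 MPFL: FORMULATION AND RELATED TOPICS

### 2.1 FORMULATION AND NOTATIONS

Player $i\in[n]$ chooses $x_i\in\mathbb R^{d_i}$ to minimize $f_i(x_i;x_{-i})$. The joint action is $\boldsymbol x\in\mathbb R^D$. The joint gradient operator and the Nash gap are
$$F(\boldsymbol x)=\big(\nabla_{x_i}f_i(\boldsymbol x)\big)_{i=1}^n,\qquad \mathrm{Gap}(\boldsymbol x)=\sum_{i=1}^n\Big(f_i(\boldsymbol x)-\inf f_i(\cdot\,;x_{-i})\Big).$$
Norms are Euclidean. A round of exact PEARL-Prox is
$$x_i^{p+1}=\arg\min_{x_i}\ f_i(x_i;x_{-i}^p)+\tfrac\lambda2\|x_i-x_i^p\|^2. \tag{1}$$

In a *protocol*, player $i$ knows the entire function $f_i$, and the server has no private input. All parties know the class of games, share randomness, and compute for free. They exchange arbitrary binary messages, after which each player outputs an action. The cost is the worst-case total number of bits. We count bits because a single unbounded message could describe $f_i$. With two players, one can simulate the server, so this is the standard two-party communication model.

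### 2.2 CLOSELY RELATED RESULTS: SIMILARITIES AND DIFFERENCES

**Communication complexity of equilibria.** Roughgarden & Weinstein (2016) connected two-party fixed-point problems to games in which each player imitates a function of the other's action. Babichenko & Rubinstein (2017) and Ganor et al. (2019) proved exponential randomized lower bounds for equilibria and fixed points. Those theorems make no promise about the convergence of the dynamics. We use their general plan of hiding a path, together with the lifting theorem of Göös et al. (2017). Our Lemma A.2 is a variant of the path embedding of Hirsch et al. (1989), with error-correcting codes as in Rubinstein (2016). The additional task here is to make every trajectory reach the equilibrium quickly while keeping it hidden from both players.

**Convergent dynamics and complexity.** Biggar et al. (2026) ask whether tractable dynamics that converge to Nash equilibria would yield efficient algorithms. Wang (2026) constructs globally convergent dynamics with polynomial-time updates. Our question has a quantitative premise: the ordinary gradient dynamics converge at a prescribed linear rate.

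**Continuous and discrete time.** Muehlebach & Jordan (2020) and Ushiyama et al. (2022) explain why continuous-time rates must be normalized before they are compared with algorithms. Here $L$ provides the normalization. Kawamura (2010) showed that solving Lipschitz differential equations is PSPACE-complete. From that work we borrow the idea of computing with exponentially small, rapidly varying signals.

## 3 PLAYER DRIFT AND THE DRIFT-FREE DYNAMICS

For large $\lambda$, the update (1) is approximately $\boldsymbol x\mapsto\boldsymbol x-F(\boldsymbol x)/\lambda$. Its continuous-time limit is
$$\dot{\boldsymbol x}=-F(\boldsymbol x). \tag{2}$$
No player uses outdated information in (2), so we call it the *drift-free dynamics*. Along its solutions,
$$\tfrac{d}{dt}\|\boldsymbol x-\boldsymbol x^\star\|^2=-2\langle F(\boldsymbol x),\boldsymbol x-\boldsymbol x^\star\rangle .$$
For Lipschitz $F$, quasi-strong monotonicity, $\langle F(\boldsymbol x),\boldsymbol x-\boldsymbol x^\star\rangle\ge\mu\|\boldsymbol x-\boldsymbol x^\star\|^2$, is therefore equivalent to
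$$\|\boldsymbol x(t)-\boldsymbol x^\star\|\le e^{-\mu t}\|\boldsymbol x(0)-\boldsymbol x^\star\|$$
for all solutions. One direction is Grönwall's inequality, and the other follows by differentiating at $t=0$. We ask how much the prefactor $1$ in this inequality matters.

## 4 THE COMMUNICATION COST OF RESOLVING PLAYER DRIFT

### 4.1 THEORETICAL ASSUMPTIONS

**Assumption 4.1.** Each $f_i(\cdot\,;x_{-i})$ is convex and differentiable, and $F$ is $L$-Lipschitz.

**Assumption 4.2.** There are an equilibrium $\boldsymbol x^\star$, $\mu>0$ and $C\ge1$ such that:

- (a) $\|F(\boldsymbol x)\|\ge\mu\|\boldsymbol x-\boldsymbol x^\star\|$ for all $\boldsymbol x$;
- (b) every solution of (2) satisfies $\|\boldsymbol x(t)-\boldsymbol x^\star\|\le Ce^{-\mu t}\|\boldsymbol x(0)-\boldsymbol x^\star\|$ for all $t\ge0$.

We write $\kappa=L/\mu$. At $C=1$, Assumption 4.2 is exactly quasi-strong monotonicity. Together with Assumption 4.1 it then gives star-cocoercivity with $\ell=L^2/\mu$, so the PEARL-Prox paper applies. That paper uses $\kappa$ for $\ell/\mu$ instead. For $C>1$ we do not assume star-cocoercivity.

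### 4.2 A LOWER BOUND FOR ALL PROTOCOLS

**Theorem 4.3.** There are universal constants $c,\kappa_0>0$ with the following property. Let $L,\mu,C$ satisfy $\kappa\ge\kappa_0$ and $\kappa\log C\ge\kappa_0$. Then there is a finite family of two-player games satisfying Assumptions 4.1 and 4.2 in which $D=\mathcal O((\kappa\log C)^3)$, $\|\boldsymbol x^\star\|\le2$, and each $f_i(\cdot\,;x_{-i})$ is a quadratic with a fixed diagonal Hessian $H_i\succeq\mu I$. Suppose that a protocol outputs, on each game of the family with probability at least $2/3$, a point $\hat{\boldsymbol x}$ satisfying at least one of
$$\|\hat{\boldsymbol x}-\boldsymbol x^\star\|\le\tfrac15,\qquad \|F(\hat{\boldsymbol x})\|\le c\,\|F(0)\|,\qquad \mathrm{Gap}(\hat{\boldsymbol x})\le c\,\mathrm{Gap}(0).$$
Then its cost is at least $C^{c\kappa}$ bits.

For example, $C=1.01$ already forces $e^{\Omega(\kappa)}$ bits. The local problems have closed-form solutions and there is no noise, so a better local solver cannot help.

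**Remark.** The hard games also satisfy
$$\langle F(\boldsymbol x),\boldsymbol x-\boldsymbol x^\star\rangle\ge-\mathcal O(1/L)\,\|F(\boldsymbol x)\|^2. \tag{3}$$
This is the weak Minty relaxation of star-cocoercivity (Diakonikolas et al., 2021), with a large universal constant.

### 4.3 CONVERGENCE OF PEARL-Prox WITH INEXACTNESS

The upper bound uses a classical converse Lyapunov function (Yoshizawa, 1966).

**Theorem 4.4.** Suppose that Assumptions 4.1 and 4.2 hold, with any number of players. Let $\lambda\ge12\kappa LC^{2\kappa+1}$, and suppose that each joint update (1) is computed with an error of norm at most $\delta$. Then
$$\|\boldsymbol x^R-\boldsymbol x^\star\|\le C\Big(1-\frac{\mu}{4\lambda}\Big)^R\|\boldsymbol x^0-\boldsymbol x^\star\|+\frac{4\lambda C^{2\kappa+1}}{\mu}\,\delta .$$
In particular, if $\boldsymbol x^0=0$ and $\|\boldsymbol x^\star\|\le2$, then PEARL-Prox with rounded actions reaches distance $\epsilon\in(0,1)$ using $C^{2\kappa+1}\,\mathrm{poly}(\kappa,D,\log C,\log\epsilon^{-1})$ bits.

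### 4.4 COMMUNICATION EFFICIENCY

**Corollary 4.5.** Let $C=C(\kappa)\ge1$. Consider finding a point within $1/5$ of $\boldsymbol x^\star$, with probability at least $2/3$, in all games that satisfy Assumptions 4.1 and 4.2 and $\|\boldsymbol x^\star\|\le2$. This is possible with $\mathrm{poly}(\kappa,D)$ bits for all large $\kappa$ if and only if $C=1+\mathcal O(\kappa^{-1}\log\kappa)$. In that case PEARL-Prox achieves it.

The lower bound also applies to the idealized algorithm that exchanges real numbers.

**Corollary 4.6.** In the setting of Theorem 4.3, fix in advance any penalties $\lambda_i^p\ge0$, which may vary with the player and the round. If exact PEARL-Prox started at $0$ satisfies $\|\boldsymbol x^R-\boldsymbol x^\star\|\le1/10$ on every game of the family, then $R=\Omega\big(C^{c\kappa/3}/\sqrt{\log\kappa}\big)$.

## 5 OVERVIEW OF THE HARD GAMES

The players' inputs jointly describe a path of length $2^{\Theta(k)}$. Finding its last vertex $\xi$ takes $2^{\Omega(k)}$ bits. We arrange for (2) to find $\xi$ in time $\mathcal O(k/L)$.

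One variable $u$ moves under a vector field that can nearly stop only near the end of the path. Each coordinate of $u$ is divided periodically into exponentially thin slots, one for each candidate vertex. The slot of $\xi$ emits a faint copy of $\xi$. If $u$ keeps moving, it crosses that slot within constant time. If $u$ stops, it is at the end of the path, which also emits $\xi$. Thus every trajectory receives the signal, and $\mathcal O(k)$ doubling stages amplify it. A slow variable then moves to $\xi$ and switches the search off.

Neither player knows which slot emits, so they must evaluate it jointly while $u$ crosses it. Plain imitation would lag by much more than the width of a slot. We therefore make the velocity of $u$ a linear function of player 2's action. Player 1 can then track any smooth function of $u$ with no persistent lag.

The search variables are scaled down by $\Theta(\kappa^{-1/2})$, and the slow variable has speed $\mathcal O(\mu)$. During the search, the distance to equilibrium grows by a factor of at most $e^{\mathcal O(k/\kappa)}$. This permits $k=\Theta(\kappa\log C)$.

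## 6 CONCLUSION

Quasi-strong monotonicity can be relaxed by a prefactor $1+\mathcal O(\kappa^{-1}\log\kappa)$ at polynomial cost, and PEARL-Prox covers this whole range. Beyond it, no protocol has polynomial cost, even for approximate equilibria of well-conditioned two-player games.

We have not determined the optimal constant in the exponent. Our operators also vary on exponentially small scales, so the effect of bounds on higher derivatives is not addressed.

## A PROOF OF THEOREM 4.3

Throughout, $k$ is a sufficiently large integer. Constants, including those in $\mathcal O(\cdot)$, are universal. We use two published results.

**Lifting** (Göös et al., 2017, Theorem 1 and Section 2). Consider a search problem on strings $\zeta\in\{0,1\}^{n_0}$, possibly with a promise. Give player 1 pointers $a_j\in[n_0^{256}]$ and player 2 tables $b_j\in\{0,1\}^{n_0^{256}}$, and set $\zeta_j=b_j[a_j]$. The randomized communication complexity of the resulting problem is $\Theta(\log n_0)$ times the randomized query complexity of the original. Both are taken with error $1/3$.

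**Extension** (Kirszbraun, 1934). A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

### A.1 A HIDDEN PATH

By Hoeffding's inequality and greedy selection, there is a code $\mathcal C\subset\{\pm k^{-1/2}\}^k$ of size $N=\lceil e^{k/8}/2\rceil$ with $|\langle v,v'\rangle|\le1/2$ for $v\ne v'$. Distinct codewords are at distance at least $1$.

Let $m=4k$ and divide $\mathbb R^m$ into four blocks. Let $\mathcal V_j$ be the copy of $\mathcal C$ in block $j\in\{0,1,2,3\}$, and let $\mathcal V$ be their union. We identify $\mathcal V_0$ with $\mathcal C$.

Put $M=4\lfloor\sqrt N/16\rfloor$. A *path* is a sequence of distinct vertices $v_0,\dots,v_M$ with $v_i\in\mathcal V_{i\bmod4}$, where $v_0,v_1$ are fixed and public. Let $\xi=v_M\in\mathcal C$. The *record* of a vertex lists its predecessor and successor on the path, with a blank for each one that is absent. A record has $\mathcal O(k)$ bits and shows whether its vertex is $\xi$.

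Concatenate all records into a string $\zeta$ and split it into inputs $(a,b)$ as in the lifting theorem. Call $(a,b)$ *valid* if it describes a path. Let $a(v)$ be the tuple of pointers for the record of $v$. It has $\mathcal O(k^2)$ bits.

**Lemma A.1.** Finding $\xi$ with probability $2/3$ on all valid inputs requires $2^{\Omega(k)}$ bits.

*Proof.* By lifting and Yao's principle, it suffices to show that a deterministic algorithm reading at most $M-3$ records succeeds with probability at most $1/8$ on a uniformly random path.

Let the algorithm also read the record of its answer. Before its $j$th read, disclose $v_0,\dots,v_{j+1}$. Call this read *lucky* if it is one of $v_{j+2},\dots,v_M$. Since $j\le M-2$, success requires a lucky read.

The answer to an unlucky read is determined by the vertices disclosed by the next step. Hence, given a history with no lucky read, each undisclosed $v_i$ is uniform on a set of at least $N-2M$ vertices. The probability of any lucky read is at most $M^2/(N-2M)\le1/8$. ∎

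### A.2 A MAP WHOSE APPROXIMATE FIXED POINTS REVEAL $\xi$

For $1\le i<M$, let $\Gamma_i$ be the shorter arc of the incircle of the triangle $v_{i-1}v_iv_{i+1}$, running from $(v_{i-1}+v_i)/2$ to $(v_i+v_{i+1})/2$. The three vertices are orthonormal. The arc therefore has radius $1/\sqrt6$, its points have norm $1/\sqrt2$, and their $v_i$-coefficients lie in $[1/2,2/3]$.

Let $\Gamma_0$ be the half circle in $\mathrm{span}(v_0,v_1)$ from $0$ to $(v_0+v_1)/2$ that arrives in the direction $v_1-v_0$. Consecutive arcs have matching tangents. They form a unit-speed curve $\gamma:[0,S]\to\mathbb R^m$ ending at $u^\dagger=(v_{M-1}+v_M)/2$. The derivative $\gamma'$ is $3$-Lipschitz. Also $\langle\gamma,\gamma'\rangle\ge0$, because $\|\gamma\|$ is nondecreasing.

There is a constant $c_1\in(0,1]$ such that
$$\|\gamma(s)-\gamma(s')\|\ge c_1\min\{|s-s'|,1\}. \tag{4}$$
Indeed, the union of two consecutive arcs is congruent to one of two fixed simple regular $C^1$ curves, which gives (4) on it. If $i\ge i'+2$, project onto the block of $v_i$. Points of $\Gamma_i$ project to multiples of $v_i$ of length at least $1/2$. Points of $\Gamma_{i'}$ project to multiples of another vertex. These projections are at least $\sqrt3/4$ apart.

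Set $h=c_1^2/100$.

**Lemma A.2.** There is an $\mathcal O(1)$-Lipschitz map $g:\mathbb R^m\to\mathbb R^m$ with $\|g\|\le1$ such that $g(u)$ is determined by $u$ and the oriented arcs within distance $3h$ of $u$, and
$$\|g(u)-u\|<h/4\quad\Longrightarrow\quad\|u-u^\dagger\|\le2h.$$

*Proof.* Let $d(u)$ be the distance to the curve. Suppose $d(u),d(u')\le3h$ and $\|u-u'\|\le h$. Let $s,s'$ be parameters of nearest points, and put $E=\|\gamma(s)-\gamma(s')\|$. Since $E\le7h<c_1$, (4) gives $c_1|s-s'|\le E$.

Optimality of $s$ gives $(s'-s)\langle u-\gamma(s),\gamma'(s)\rangle\le0$. By Taylor's formula,
$$\langle u-\gamma(s),\gamma(s')-\gamma(s)\rangle\le\tfrac92h|s-s'|^2 .$$
Adding the symmetric inequality gives $E^2\le E\|u-u'\|+0.09E^2$. So on $\{d\le3h\}$ the nearest parameter $s(u)$ is unique and locally $(2/c_1)$-Lipschitz.

Let $\chi$ and $\beta$ interpolate the following values linearly.

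| $d$ | $0$ | $h$ | $2h$ | $3h$ |
|---|---|---|---|---|
| $\chi$ | $1$ | $1$ | $0$ | $0$ |
| $\beta$ | $h/2$ | $-h/2$ | $-h/2$ | $0$ |

Define $g(u)=\chi(d)\gamma(s)+\beta(d)\gamma'(s)$ if $d\le3h$, and $g(u)=0$ otherwise. This map is $\mathcal O(1)$-Lipschitz, bounded by $1$, and determined as claimed.

Suppose $\|u-u^\dagger\|>2h$. One of the following cases applies.

- If $d\ge2h$, then $\|g\|\le h/2$ and $\|u\|\ge d$, since the curve contains $0$.
- If $0<s<S$ and $d\le h$, then $u-\gamma\perp\gamma'$. So $\|g-u\|^2=d^2+(h/2-d)^2\ge h^2/8$.
- If $0<s<S$ and $h\le d<2h$, then $\langle g-u,\gamma'\rangle=(\chi-1)\langle\gamma,\gamma'\rangle-h/2\le-h/2$.
- If $s=0$ and $d<2h$, then $\|u\|=d$, $g=\beta\gamma'(0)$ and $\langle u,\gamma'(0)\rangle\le0$. For $d\le h/2$ we have $\beta\ge0$, so $\|g-u\|^2\ge d^2+\beta^2\ge h^2/8$. For $d\ge h/2$ we have $\|g-u\|\ge d-|\beta|\ge h/2$.

In each case $\|g(u)-u\|\ge h/4$. ∎

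### A.3 SPLITTING LOCAL MAPS BETWEEN THE PLAYERS

A *channel* is a public family of smooth functions $\phi_v$, $v\in\mathcal V$, with values in $[0,1]$ and pairwise disjoint supports. Some of them may be zero. Given several channels, call a path-dependent map $H$ *local* if $H(u)$ is determined by $u$ and the records of those $v$ for which $\phi_v(u)=1$ in some channel.

Using a code as in A.1, assign a unit vector $e_\tau\in\mathbb R^{\mathcal O(k^2)}$ to each possible pointer tuple $\tau$, with pairwise distances at least $1$. Let $A(u)$ concatenate the vectors $\sum_v\phi_v(u)e_{a(v)}$ over the channels. The map $A$ depends only on $a$.

**Lemma A.3.** Consider $j$ channels whose functions have first and second derivatives of norm at most $\Lambda\ge1$. Let $H$ be local and, for every path, $\Lambda$-Lipschitz with $\|H\|\le1$. Then $A$, $DA$ and $D^2A$ are bounded by $\Lambda\sqrt j$. Moreover, there is a $5\Lambda\sqrt j$-Lipschitz map $B$, depending only on $b$, with $\|B\|\le1$ and
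$$B(u,A(u))=H(u)\quad\text{for all }u\text{ and all valid }(a,b).$$

*Proof.* The bounds on $A$ follow from the disjoint supports. Fix $b$, and let $(a,b)$ and $(a',b)$ be valid. If $H_a(u)\ne H_{a'}(u)$, then $a(v)\ne a'(v)$ for some $v$ with $\phi_v(u)=1$ in some channel. In that case $\|A_a(u)-A_{a'}(u)\|\ge1$. So we always have $\|H_a(u)-H_{a'}(u)\|\le2\|A_a(u)-A_{a'}(u)\|$. It follows that
$$\|H_a(u)-H_{a'}(u')\|\le2\|A_a(u)-A_{a'}(u')\|+3\Lambda\sqrt j\,\|u-u'\|.$$
Hence $(u,A_a(u))\mapsto H_a(u)$, with $a$ ranging over all inputs valid for $b$, is well defined and Lipschitz. Extend it by Kirszbraun's theorem and project its values onto the unit ball. ∎

We use three sets of channels.

**Coarse channels.** There is one for each block. For $v$ in that block, let $\phi_v(u)$ be a smooth function of the distance from that block of $u$ to $\frac7{12}v$. It equals $1$ up to distance $1/5$ and $0$ from distance $1/4$. The supports are disjoint, since the centers are at least $7/12$ apart.

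Let $\pi(u)$ equal $1$ for $\|u-u^\dagger\|\le3h$, equal $0$ for $\|u-u^\dagger\|\ge4h$, and be linear in the distance in between.

Within $4h$ of $\Gamma_i$, $i\ge1$, we have $\phi_{v_i}=1$, and the record of $v_i$ specifies $\Gamma_i$. Within $4h$ of $u^\dagger$ we have $\phi_{v_M}=1$, and the record of $v_M$ specifies $u^\dagger$. The arc $\Gamma_0$ is public. So $g$ and $\pi\xi$ are local. Lemma A.3 gives maps with $\mathcal O(1)$ bounds such that
$$B_g(u,A(u))=g(u),\qquad B_\pi(u,A(u))=\pi(u)\xi .$$

**Fine channels.** Let the constant $K_g\ge1$ bound the Lipschitz constant of $g$. Put $\delta=h/(100K_g)$ and $\Delta=\delta/\sqrt m$. Divide $\mathbb R/\Delta\mathbb Z$ into $N$ equal slots, one for each $v\in\mathcal C$.

Each coordinate $u_l$ has a channel in which $\phi_v$ is supported inside the slot of $v$ and equals $1$ on its middle half. Let $\psi_v$ be the periodic trapezoidal function supported on that middle half and equal to $1$ on the middle quarter. Define
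$$\Psi(u)=\frac1{m+1}\Big(\pi(u)+\sum_{l=1}^m\psi_\xi(u_l)\Big)\in[0,1].$$
Then $\Psi\xi$ is local for the coarse and fine channels together. Lemma A.3 gives $B_\Psi(u,A'(u))=\Psi(u)\xi$, with all bounds $2^{\mathcal O(k)}$. The map $A'$ has $\mathcal O(k^3)$ coordinates.

**Verification channel.** For $\theta\in\mathbb R^k$ and $v\in\mathcal C$, let $\phi_v(\theta)$ be a smooth radial function that equals $1$ for $\|\theta-v\|\le0.4$ and $0$ for $\|\theta-v\|\ge0.45$. Lemma A.3 gives maps with $\mathcal O(1)$ bounds such that
$$B_0(\theta,A_0(\theta))=\min\{\|\theta-\xi\|,0.4\}.$$
This channel also defines the public $\mathcal O(1)$-Lipschitz map $\mathrm{Dec}(\theta)=\sum_v\phi_v(\theta)v$. It is bounded by $1$ and equals $\xi$ when $\|\theta-\xi\|\le0.4$.

### A.4 THE SEARCH SYSTEM

**Proposition A.4.** There is a system of dimension $\mathcal O(k^3)$,
$$\dot y_1=\mathcal A_1(z)-y_1,\qquad \dot z=Q\big(\mathcal B_1(y_1)-z\big),$$
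with an output map $\mathrm{Out}(y_1)$ and a public linear map $z\mapsto u\in\mathbb R^m$. Here $Q$ is a public diagonal matrix with entries in $\{1,2\}$, $\mathcal A_1$ depends only on $a$, and $\mathcal B_1$ and $\mathrm{Out}$ depend only on $b$. For all valid inputs:

1. The three maps are $\mathcal O(1)$-Lipschitz, with $\|\mathcal A_1(0)\|=\mathcal O(1)$, $\|\mathcal B_1\|\le3$ and $\|\mathrm{Out}\|\le1$.
2. From any initial state of norm at most $2^k$, we have $\|\mathrm{Out}-\xi\|\le1/40$ at all times $t\ge T$, where $T=\mathcal O(k)$.
3. There is a constant $\epsilon_1>0$ such that every state with $\|(\dot y_1,\dot z)\|\le\epsilon_1$ satisfies $\|u-u^\dagger\|\le2h$ and $\|\mathrm{Out}-\xi\|\le1/40$.

*Proof.* Let $\Pi$ be the projection onto the centered ball of radius $8$, and let $\mathrm{sat}$ be the projection onto $[-k^{-1/2},k^{-1/2}]^k$. Set
$$T_1=\log(3/\delta),\qquad \epsilon_2=\frac{\Delta}{32N(m+1)},\qquad G=e^{T_1}/\epsilon_2=2^{\mathcal O(k)}.$$
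With $u=2q_1-q_2$ and an odd integer $J$ chosen below, consider
$$\begin{aligned}
\dot q_1&=B_g(\bar u,r)-q_1, & \dot q_2&=2\big(B_g(\bar u,r)-q_2\big),\\
\dot r&=A(u)+DA(u)\Pi(q_2-u)-r, & \dot r'&=A'(u)+DA'(u)\Pi(q_2-u)-r',\\
\dot{\bar u}&=q_2-\bar u, & \dot w_0&=G\,B_\Psi(\bar u,r')-w_0,\\
\dot w_i&=\mathrm{sat}(2w_{i-1})-w_i\quad(1\le i\le J).
\end{aligned}$$
Each variable relaxes toward a target. Put $\bar u,r,r'$ and the odd $w_i$ into $y_1$. Put $q_1,q_2$ and the even $w_i$ into $z$. Every target then depends only on the other group, and on the required input. Define
$$\mathrm{Out}=B_\pi(\bar u,r)+\big(1-\|B_\pi(\bar u,r)\|\big)\,\mathrm{sat}(2w_J).$$
If $\pi(u)=1$ or $\mathrm{sat}(2w_J)=\xi$, then
$$\|\mathrm{Out}-\xi\|\le2\|B_\pi(\bar u,r)-\pi(u)\xi\|. \tag{5}$$

*Part 1.* As coordinates of $(y_1,z)$ we use $\sigma r'$ and $2^{i-J}w_i$, and leave the other variables unscaled. Choose $\sigma=2^{-\mathcal O(k)}$, at most $1$, so that the target of $\sigma r'$ is bounded by $1$ and is $1$-Lipschitz. Then choose $J=\mathcal O(k)$ so that $2^{-J}GB_\Psi$ is bounded by $1$ and is $1$-Lipschitz in $(\bar u,\sigma r')$.

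The scaled target of $w_i$, $i\ge1$, is $4$-Lipschitz and has norm at most $2^{i-J}$. Different $i$ read different variables. The remaining targets and $\mathrm{Out}$ involve only maps with $\mathcal O(1)$ Lipschitz constants. This proves part 1.

*Part 2.* We work with the unscaled variables, which have size $2^{\mathcal O(k)}$ initially and at all later times. After time $\mathcal O(k)$ we permanently have $\|q_1\|,\|q_2\|\le2$, and all coordinates of $w_1,\dots,w_J$ are at most $2k^{-1/2}$ in absolute value.

The equations for $q_1,q_2$ give
$$\dot u=2(q_2-q_1)=q_2-u .$$
So $\|\dot u\|\le8$ from then on, and $\Pi$ is inactive. Each of the errors $\bar u-u$, $r-A(u)$ and $r'-A'(u)$ now satisfies exactly $\dot e=-e$. After a further time $\mathcal O(k)$, we permanently have
$$\|B_g-g(u)\|\le\delta,\qquad\|B_\pi-\pi(u)\xi\|\le\tfrac1{80},\qquad G\|B_\Psi-\Psi(u)\xi\|\le\tfrac1{4\sqrt k}. \tag{6}$$

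We claim that every later interval of length $T_1$ satisfies
$$\int_t^{t+T_1}\Psi(u(t'))\,dt'\ge\epsilon_2. \tag{7}$$

Suppose first that $u$ moves farther than $\delta$ from $u(t)$ during the interval. Then some coordinate $u_l$ covers an interval of length $\Delta$. In that interval, $\psi_\xi=1$ on a set of measure $\Delta/(4N)$. Since $|\dot u_l|\le8$, the time spent in this set is at least $\Delta/(32N)$. This gives (7).

Otherwise, (6) gives $\|B_g-g(u(t))\|\le2K_g\delta$ throughout the interval. At its end, $q_1$ and $q_2$ are within $2K_g\delta+3e^{-T_1}\le3K_g\delta$ of $g(u(t))$. So $u(t+T_1)$ is within $9K_g\delta$ of $g(u(t))$, and
$$\|u(t)-g(u(t))\|\le10K_g\delta<h/4.$$
By Lemma A.2, $\pi(u)=1$ throughout the interval. Since $T_1\ge1$, (7) follows again.

Now fix a coordinate $l\in[k]$ and put $\omega_i=k\,\xi_l\,w_{i,l}$. By (6),
$$\dot\omega_0\ge G\Psi(u)-\tfrac14-\omega_0 .$$
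Apply variation of constants, using $\Psi\ge0$ and (7) on the most recent interval. The signal contributes at least $Ge^{-T_1}\epsilon_2=1$, the error at least $-1/4$, and the initial value decays exponentially. So $\omega_0\ge1/2$ permanently after a further time $\mathcal O(k)$.

Once $\omega_{i-1}\ge1/2$ permanently, we have $\dot\omega_i=1-\omega_i$. Since $\omega_i\ge-2$, two time units later $\omega_i\ge1-3e^{-2}>1/2$ permanently. After $2J$ more time units, $\mathrm{sat}(2w_J)=\xi$. Now (5) and (6) prove part 2.

*Part 3.* Suppose that the velocity has norm at most $\epsilon_1$. Then $q_1$, $q_2$, $u$ and $\bar u$ are all within $\mathcal O(\epsilon_1)$ of $B_g(\bar u,r)$. The equation for $r$ gives $\|r-A(u)\|=\mathcal O(\epsilon_1)$. Hence $\|g(u)-u\|$ and $\|B_\pi(\bar u,r)-\pi(u)\xi\|$ are $\mathcal O(\epsilon_1)$. For small $\epsilon_1$, Lemma A.2 gives $\|u-u^\dagger\|\le2h$. Then $\pi(u)=1$, and (5) applies. ∎

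### A.5 THE GAME

Add a variable $\theta\in\mathbb R^k$ and a variable $y_0=(\bar\theta,r_0)$ that tracks $(\theta,A_0(\theta))$. Write
$$y=(y_0,y_1),\qquad\mathcal A(\theta,z)=\big(\theta,A_0(\theta),\mathcal A_1(z)\big).$$
Let the constant $K\ge1$ bound the Lipschitz constants of $\mathcal A$ and $B_0$, and put $\epsilon_3=1/(40K^2)$.

Multiply all coordinates of the search system by $\epsilon_3/24$. This leaves the Lipschitz constants of $\mathcal A_1$ and $\mathcal B_1$ unchanged, so $K$ remains valid. It changes the other bounds in Proposition A.4 only by constant factors, and now $\|\mathcal B_1\|\le\epsilon_3/8$.

Define two switches $\alpha,\alpha'\in[0,1]$ as piecewise linear functions of $B_0(y_0)$. The switch $\alpha$ rises from $0$ to $1$ on $[0.1,0.15]$, and $\alpha'$ does so on $[0.25,0.3]$. Let
$$\Theta(y)=\alpha'\,\mathrm{Out}(y_1)+(1-\alpha')\,\mathrm{Dec}(\bar\theta).$$
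This map is $\mathcal O(1)$-Lipschitz and bounded by $1$.

Let $\nu>0$ be below a sufficiently small constant. The actions are $x_1=\sqrt\nu\,y/K$ and $x_2=(\theta,\sqrt\nu\,z)$, and the objectives are
$$f_1=\frac{\nu}{2K^2}\|y-\mathcal A(\theta,z)\|^2,\qquad f_2=\frac\nu2\|\theta-\Theta(y)\|^2+\frac\nu2\big\|Q^{1/2}\big(z-\alpha\mathcal B_1(y_1)\big)\big\|^2 .$$
Thus $f_1$ depends only on $a$, and $f_2$ only on $b$. The Hessians in the players' own actions are $I$ and $\mathrm{diag}(\nu I,Q)$. The dynamics (2) read
$$\dot y=\mathcal A(\theta,z)-y,\qquad\dot\theta=\nu(\Theta(y)-\theta),\qquad\dot z=Q(\alpha\mathcal B_1(y_1)-z).$$
Here $F=-(\sqrt\nu\,\dot y/K,\ \dot\theta,\ \sqrt\nu\,\dot z)$ is $\mathcal O(\sqrt\nu)$-Lipschitz in $(y,\theta,z)$. It is therefore $L_0$-Lipschitz in $\boldsymbol x$ for a constant $L_0$.

Put $\rho=\|\theta-\xi\|$ and $e=y_0-(\theta,A_0(\theta))$. Call a state *calibrated* if $\|e\|\le1/(20K)$. At such a state, $B_0(y_0)$ is within $0.05$ of $\min\{\rho,0.4\}$, and $\|\bar\theta-\theta\|\le0.05$. Consequently:

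- **(P1)** $\alpha=0$ if $\rho\le0.05$, and $\alpha=1$ if $\rho\ge0.2$.
- **(P2)** $\Theta=\xi$ if $\rho\le0.2$.
- **(P3)** $\|\Theta-\xi\|\le\|\mathrm{Out}-\xi\|$. Indeed, $\alpha'<1$ forces $\rho<0.35$, and then $\mathrm{Dec}(\bar\theta)=\xi$.

Call a state *good* if $\|\Theta-\xi\|\le\rho/8$. By (P2) and (P3), a calibrated state is good whenever $\rho\le0.2$ or $\|\mathrm{Out}-\xi\|\le1/40$.

By (P1) and (P2), the state $\theta=\xi$, $z=0$, $y=y^\star:=\mathcal A(\xi,0)$ is an equilibrium $\boldsymbol x^\star$. It satisfies $\|\boldsymbol x^\star\|^2=1+\mathcal O(\nu)\le4$.

**Lemma A.5.** There is a constant $\epsilon_4>0$ such that every state with $\|F\|\le\epsilon_4\sqrt\nu$ is good and satisfies $\rho\le0.2$ or $\|u-u^\dagger\|\le2h$.

*Proof.* At such a state, $\|(\dot y,\dot z)\|\le K\epsilon_4$. Since $\dot y_0=-e$, the state is calibrated for small $\epsilon_4$. If $\rho\le0.2$, we are done. Otherwise $\alpha=1$, and Proposition A.4(3) applies. ∎

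**Lemma A.6.** For a constant $K'$, the game satisfies Assumption 4.2 with modulus $\nu/8$ and prefactor $e^{K'\nu k}$. It also satisfies (3) with $L=L_0$.

*Proof.* Let
$$U=\rho^2+\|z\|^2+\|y-y^\star\|^2/K^2,\qquad V=\|\boldsymbol x-\boldsymbol x^\star\|^2=\rho^2+\nu(U-\rho^2).$$
Then $\rho^2\le V\le U$ and $\|e\|\le2K\sqrt U$. If $\sqrt U\le\epsilon_3$, the state is calibrated and has $\rho\le0.05$. It is then good, with $\alpha=0$.

*A differential inequality.* The Lipschitz bound on $\mathcal A$ gives $2\langle y-y^\star,\mathcal A(\theta,z)-y^\star\rangle/K^2\le U$. Therefore
$$\dot V/\nu\le-U+2\rho\|\Theta-\xi\|+4\alpha\|z\|\,\|\mathcal B_1\|\le-U/2+2\rho\|\Theta-\xi\| .$$
The second step uses $\|\mathcal B_1\|\le\epsilon_3/8$ and the fact that $\alpha>0$ implies $\sqrt U>\epsilon_3$.

At a good state, the last term is at most $\rho^2/4\le U/4$. At any state it is at most $4\rho$, which is at most $U/4$ when $U\ge256$. Call a state *bad* if it is not good and $U<256$. At a bad state $\sqrt U>\epsilon_3$, so
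$$4\rho\le4\rho\sqrt U/\epsilon_3\le U/4+16\rho^2/\epsilon_3^2.$$
In all cases,
$$\dot V\le-\frac\nu4V+\frac{16\nu}{\epsilon_3^2}\,V\cdot\mathbf 1_{\mathrm{bad}}. \tag{8}$$

*Time spent in bad states.* Consider a trajectory that visits a bad state, and let $t_0$ be the infimum of such times. Then $U(t_0)\le256$. Since $\|\Theta\|\le1$, we have $\|\theta\|\le17$ and $\|\dot\theta\|\le18\nu$ from $t_0$ on. The variables $z$ and $y$ also remain $\mathcal O(1)$, because their targets do.

Moreover, $\|\dot e+e\|\le18K\nu$. If $\nu\le1/(720K^2)$, the state is therefore calibrated at all times after some $t_1=t_0+\mathcal O(1)$.

Let $t_2\in[t_1,\infty]$ be the first time from $t_1$ on at which $\rho\le0.2$. By (P2), $\dot\rho<0$ whenever $\rho=0.2$. So $\rho\le0.2$ from $t_2$ on, and all those states are good.

On $[t_1,t_2)$ we have $\alpha=1$, so $(y_1,z)$ follows the search system from an initial state of norm $\mathcal O(1)$. By Proposition A.4(2), the states on $[t_1+T,t_2)$ are good.

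Thus all bad times lie in $[t_0,t_1+T]$, an interval of length $\mathcal O(k)$. Integrating (8) and taking square roots proves Assumption 4.2(b).

*The error bound.* At a state that is not bad, (8) says that $\langle F,\boldsymbol x-\boldsymbol x^\star\rangle\ge\nu V/8$. Hence $\|F\|\ge\nu\sqrt V/8$. At a bad state, Lemma A.5 and $\sqrt V<16$ give
$$\|F\|>\epsilon_4\sqrt\nu\ge2\nu\ge\nu\sqrt V/8,$$
provided that $\nu\le\epsilon_4^2/4$. This proves Assumption 4.2(a).

Finally, the inner product in (3) can be negative only at a bad state. There it is at least $-\mathcal O(\nu)$ by (8), while $\|F\|^2>\epsilon_4^2\nu$. This proves (3). ∎

### A.6 COMPLETING THE PROOF

At the origin, $\|F(0)\|=\mathcal O(\sqrt\nu)$ and $\mathrm{Gap}(0)=f_1(0)+f_2(0)=\mathcal O(\nu)$. Since the players' Hessians are at most $2I$, we have $\|F\|^2\le4\,\mathrm{Gap}$ everywhere.

The first criterion in Theorem 4.3 gives $\rho\le0.2$. For small $c$, either of the other two gives $\|F(\hat{\boldsymbol x})\|\le\epsilon_4\sqrt\nu$, so Lemma A.5 applies. In every case, $\xi$ is the codeword nearest to $\theta$ or the codeword nearest to twice block $0$ of $u$.

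Both candidates are functions of player 2's output. Player 2 sends them, player 1 returns their pointer tuples, and player 2 reads the two records and announces $\xi$. This costs $\mathcal O(k^2)$ extra bits. By Lemma A.1, the protocol itself costs $2^{\Omega(k)}$ bits.

Given $L,\mu,C$, choose
$$\nu=8L_0/\kappa,\qquad k=\lfloor\log C/(K'\nu)\rfloor=\Theta(\kappa\log C).$$
For large $\kappa_0$, $\nu$ is small enough and $k$ is large enough for all the steps above. Multiply both objectives by $L/L_0$, which does not affect the three criteria. The resulting games are $L$-Lipschitz, have Hessians at least $8\mu I$, and satisfy Assumption 4.2 with $\mu$ and $C$. Their dimension is $\mathcal O(k^3)$. Finally, $2^{\Omega(k)}\ge C^{c\kappa}$ for small $c$. ∎

## B REMAINING PROOFS FOR SECTION 4

### B.1 PROOF OF THEOREM 4.4

Let $\Phi_t$ be the flow of (2), put $\Lambda=C^{2\kappa+1}$, and define
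$$W(\boldsymbol x)=\sup_{t\ge0}e^{\mu t/2}\|\Phi_t(\boldsymbol x)-\boldsymbol x^\star\| .$$
Then $\|\boldsymbol x-\boldsymbol x^\star\|\le W(\boldsymbol x)\le C\|\boldsymbol x-\boldsymbol x^\star\|$ and $W(\Phi_t(\boldsymbol x))\le e^{-\mu t/2}W(\boldsymbol x)$. Terms with $t\ge2\mu^{-1}\log C$ do not exceed the term at $t=0$. Since $\Phi_t$ is $e^{Lt}$-Lipschitz, $W$ is $\Lambda$-Lipschitz.

Put $\eta=1/\lambda$, and let $\boldsymbol x^+$ be the exact update from $\boldsymbol x$. It satisfies $x_i^+=x_i-\eta\nabla_{x_i}f_i(x_i^+;x_{-i})$. Convexity gives $\|x_i^+-x_i\|\le\eta\|\nabla_{x_i}f_i(\boldsymbol x)\|$, which is Lemma 4.6 of the PEARL-Prox paper. Hence
$$\|\boldsymbol x^+-\boldsymbol x+\eta F(\boldsymbol x)\|\le\eta^2L^2\|\boldsymbol x-\boldsymbol x^\star\|.$$
Since $\eta L\le1$, Grönwall's inequality also gives
$$\|\Phi_\eta(\boldsymbol x)-\boldsymbol x+\eta F(\boldsymbol x)\|\le(e^{\eta L}-1-\eta L)\|\boldsymbol x-\boldsymbol x^\star\|\le\eta^2L^2\|\boldsymbol x-\boldsymbol x^\star\| .$$
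Therefore
$$W(\boldsymbol x^{p+1})\le\big(e^{-\mu\eta/2}+2\Lambda\eta^2L^2\big)W(\boldsymbol x^p)+\Lambda\delta\le\big(1-\tfrac{\mu\eta}4\big)W(\boldsymbol x^p)+\Lambda\delta .$$
The last step uses $\mu\le L$ and $3\Lambda\eta L^2\le\mu/4$. Unrolling gives the stated bound.

For the bit count, take $\lambda=12\kappa L\Lambda$, $\delta=\epsilon\mu/(8\lambda\Lambda)$ and $R=\lceil48\kappa^2\Lambda\log(4C/\epsilon)\rceil$. Round each coordinate to a multiple of $\delta/\sqrt D$. All iterates have norm at most $2C+3$, so a coordinate takes $\mathcal O(\kappa\log C+\log(2\kappa D/\epsilon))$ bits. A round transmits at most $(n+1)D\le2D^2$ coordinates. ∎

### B.2 PROOF OF COROLLARY 4.5

If $C=1+\mathcal O(\kappa^{-1}\log\kappa)$, then $C^{2\kappa+1}$ is polynomial in $\kappa$, and Theorem 4.4 applies. Otherwise $\kappa\log C/\log\kappa\to\infty$ along some sequence $\kappa\to\infty$. Along it, the bound $C^{c\kappa}$ of Theorem 4.3 exceeds every polynomial in $\kappa$ and $D=\mathcal O((\kappa\log C)^3)$. ∎

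### B.3 PROOF OF COROLLARY 4.6

On the hard games, player $i$'s update is $x_i-(\lambda_i^pI+H_i)^{-1}\nabla_{x_i}f_i(\boldsymbol x)$. Since $H_i\succeq\mu I$, each joint update is $(1+\kappa)$-Lipschitz, and it fixes $\boldsymbol x^\star$.

Round each joint iterate with error at most $(1+\kappa)^{-R}/(10R)$. This changes the final iterate by at most $1/10$. The rounded iterates have norm $\mathcal O((1+\kappa)^R)$, so each coordinate takes $\mathcal O(R\log\kappa+\log D)$ bits.

We obtain a protocol that reaches distance $1/5$ with $\mathcal O(R^2D\log D\log\kappa)$ bits. By Theorem 4.3, this is at least $C^{c\kappa}$. Since $D\log D=\mathcal O(C^{c\kappa/3})$, the claim follows. ∎
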